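\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\spn}{sp}

\title{A Short Regret Analysis for Reinforcement Learning with Delayed, Composite, and Partially Anonymous Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the DUCRL2 algorithm of Mondal and Aggarwal for average reward Markov Decision Processes (MDPs) with delayed, composite, and partially anonymous rewards. Their theorem bounds its regret by $34DS\sqrt{AT\log(T/\delta)}+2d(SA)^3[\log_2(8T/SA)]^2$ with probability $1-\delta$, where $S$ and $A$ count the states and actions, $D$ is the diameter, $d$ measures the delay, and $T$ is the horizon. The known proof imports most of the analysis of UCRL2. We give a short, self-contained proof for the same algorithm and the same constants. It sums a single per-step inequality, which is read off from the stopping test of the planner, and needs only textbook facts about martingales.
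\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), the payoff of an action arrives in installments, mixed with the payoffs of other actions. A retailer, for example, can record the daily sales of each product category without knowing which past promotion caused them. \citet{ma23} modeled this situation by an MDP in which the learner sees, for each state, only the total reward currently arriving from its past visits to that state. They adapted the UCRL2 algorithm of \citet{joa10} to this feedback and showed that the delay costs only an additive term in the regret. This article gives a simpler proof of their theorem.

\subsection{The Challenge and Our Contribution}

The part of the original proof that concerns delay is brief. Most of the work lies in three lemmas and a convergence theorem quoted from \citet{joa10}, so a simpler proof has to replace those results. We retain the principle of optimism and the telescoping of a value function, and make three changes.

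\begin{enumerate}
\item \emph{No optimistic MDP is analyzed.} The earlier proof establishes the convergence of value iteration through aperiodicity, compares the iterates with the gain of an optimistic MDP, and separately bounds their span. We observe that the planner is a span contraction, so it stops. The Bellman residual at which it stops then gives both optimism and the span bound, through one supermartingale in the true MDP.

\item \emph{One pigeonhole count does all the bookkeeping.} The earlier proof uses a combinatorial bound on the number of epochs and an induction for the sum of the confidence radii \citep[Proposition 18 and Lemma 19]{joa10}. We use only the fact that at most $2SAx$ steps are played with a visit count of at most $x$. This pays for the confidence radii, the planning error, the policy switches, and the delay.

\item \emph{The regret is not split into separately treated parts.} There is one confidence event and one martingale, which carries both the reward noise and the transition noise. Epochs with failed confidence sets need no treatment, and the constant is checked in one line.
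\end{enumerate}

Under the spillover bound used by \citet{ma23}, the argument also improves $34$ to $30$ and $2d(SA)^3$ to $4d(SA)^2$.

\subsection{Relevant Literature}

\textbf{Regret Bounds in Non-delayed RL:} The optimistic scheme, the doubling epochs, and the telescoping argument are due to \citet{joa10}. The simplest earlier analysis that we know is that of \citet[Chapter 38]{ls20}. It assumes known rewards and exact planning, leaves the constant unspecified, and still needs the optimality equation of an extended MDP and a separate count of the epochs. Better rates are attained by other algorithms with longer analyses \citep{fpl20,bz24,zzc26}. None of these works considers delay.

\textbf{Delay in Bandits and MDPs:} Playing in long blocks to limit the misattribution of reward goes back to the bandit literature \citep{pb18,wwh21}. The algorithm studied here, and the observation that each epoch distorts a reward total by at most $d$, belong to \citet{ma23}. We are not aware of a later proof of their theorem.

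\textbf{Origins of the Tools:} Lemma \ref{lem_stop} is a Doeblin-type argument; compare \citet[Section 6.6]{put94}. Lemma \ref{lem_bellman} joins the classical residual bound on the gain \citep[Section 8.5]{put94} to the hitting time bound of \citet{bt09}; see also \citet[Chapter 38]{ls20}. A single confidence event for all epochs is used by \citet{ls20} and \citet{fpl20}, and the union bound over subsets of states is that of \citet{w03}. In Lemma \ref{lem_count}, the comparison of frozen and running counts is standard \citep{o17}, and sorting the steps by their confidence widths follows \citet{rv13}. \citet{tbd19} use the sum of inverse counts within an epoch as a rule for ending it. We prove each of these ingredients in the form needed.

\section{Problem Setting}

Let $M=\{\mathcal S,\mathcal A,r,p\}$ be an MDP with $S$ states and $A$ actions. For a pair $z=(s,a)$, the mean reward is $r(z)\in[0,1]$ and the law of the next state is the vector $p(z)$. The diameter $D$ is the maximum, over distinct states $s,s'$, of the least expected number of steps in which a stationary deterministic policy reaches $s'$ from $s$. The definition presupposes $S\geq2$, and thus $D\geq1$. We assume $D<\infty$ and write $\rho^*\in[0,1]$ for the optimal long-run average reward.

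At time $t=1,2,\dots$, the learner sees $s_t$ and picks $a_t$. Put $z_t=(s_t,a_t)$. The next state is drawn from $p(z_t)$ using fresh randomness that is independent of the rewards. The action also generates a non-negative sequence $\boldsymbol r_t(z_t)=\{r_{t,\tau}(z_t)\}_{\tau\geq0}$, whose $\tau$-th component arrives at time $t+\tau$.

\begin{assumption}\label{ass_1}
The sequences $\boldsymbol r_t(z)$, over all $t$ and $z$, are mutually independent. The total $\|\boldsymbol r_t(z)\|_1$ lies in $[0,1]$, has mean $r(z)$, and has a law that does not depend on $t$.
\end{assumption}

Let $R_t\triangleq\|\boldsymbol r_t(z_t)\|_1$. The feedback at time $t$ and the regret are
\begin{align*}
\boldsymbol x_t(s)=\sum_{i\leq t}r_{i,t-i}(z_i)\,1(s_i=s)\quad(s\in\mathcal S),
\qquad
\mathrm{Reg}(T)=\sum_{t=1}^T(\rho^*-R_t).
\end{align*}
We write $\spn(u)=\max u-\min u$ for $u\in\mathbb R^{\mathcal S}$, and $\log$ for the natural logarithm.

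\section{DUCRL2 Algorithm}

The \emph{spillover} of state $s$ at time $t$ is the reward that was generated at $s$ before time $t$ but did not arrive before time $t$:
\begin{align*}
B_t(s)\triangleq\sum_{i<t}1(s_i=s)\sum_{\tau\geq t-i}r_{i,\tau}(z_i).
\end{align*}

\begin{assumption}\label{ass_2}
For a known number $d\geq0$, at least one of the following holds.

(a) Almost surely, $B_t(s)\leq d$ for all $t$ and $s$.

(b) The law of each sequence $\boldsymbol r_t(z)$ does not depend on $t$, and almost surely
\begin{align}\label{eq_tail}
\sum_{j\geq0}\max_z\sum_{\tau\geq j}r_{t,\tau}(z)\leq d.
\end{align}
\end{assumption}

\citet{ma23} state \eqref{eq_tail} as their assumption. They interpret it as the spillover bound (a), on the ground that the sequences are identically distributed in time, and their proof uses only (a). The two conditions are not equivalent (Section \ref{sec_lim}), so we prove the theorem under either.

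Algorithm \ref{algo} restates DUCRL2.\footnote{The original pseudocode has a shifted epoch index and a reversed loop condition. In both places we follow the accompanying text.} It runs in epochs, the $k$th of which starts at time $t_k$. Let $N_k(z)$ be the number of visits to $z$ before $t_k$, let $N_k^+(z)=\max\{1,N_k(z)\}$, and let $E_k(z)$ be the number of earlier epochs in which $z$ was played. For $z=(s,a)$, the estimate $\hat r_k(z)$ is the sum of $\boldsymbol x_t(s)$ over all steps of those $E_k(z)$ epochs, divided by $N_k^+(z)$. The estimate $\hat p_k(z)$ is the vector of transition counts from $z$, divided by $N_k^+(z)$. The confidence radii are
\begin{align*}
b_k(z)=\sqrt{\frac{7\log(2SAt_k/\delta)}{2N_k^+(z)}}+\frac{dE_k(z)}{N_k^+(z)},
\qquad
\beta_k(z)=\sqrt{\frac{14S\log(2At_k/\delta)}{N_k^+(z)}}.
\end{align*}
Let $\mathcal P_k(z)$ be the set of probability vectors $q$ with $\|q-\hat p_k(z)\|_1\leq\beta_k(z)$, and let $\tilde r_k=\hat r_k+b_k$. (Our proof is unchanged if $\tilde r_k$ is capped at $1$.) Extended value iteration uses the operator
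\begin{align}\label{eq_operator}
\mathcal L_ku(s)=\max_{a\in\mathcal A}\Big\{\tilde r_k(s,a)+\max_{q\in\mathcal P_k(s,a)}q\cdot u\Big\}.
\end{align}

\begin{algorithm}[ht]
\caption{DUCRL2 \citep{ma23}}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $\delta\in(0,1)$, $d$, $\mathcal S$, $\mathcal A$. Set $t\gets1$.
\For{epochs $k=1,2,\dots$}
\State Set $t_k\gets t$ and form $\mathcal L_k$.
\State Iterate $\mathcal L_k$ from $\mathbf 0$ until the iterate $u_k$ satisfies $\spn(\mathcal L_ku_k-u_k)<1/\sqrt{t_k}$.
\State For each $s$, let $\pi_k(s)$ be a maximizing action in \eqref{eq_operator} for $u=u_k$.
\While{$z=(s_t,\pi_k(s_t))$ has been played fewer than $N_k^+(z)$ times in this epoch}
\State Play $a_t=\pi_k(s_t)$, observe $\boldsymbol x_t$ and $s_{t+1}$, and set $t\gets t+1$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

The following is Theorem 1 of \citet{ma23}.

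\begin{theorem}\label{thm}
Let Assumptions \ref{ass_1} and \ref{ass_2} hold, and fix any initial state and $\delta\in(0,1)$. With probability at least $1-\delta$, DUCRL2 satisfies, for all $T>1$,
\begin{align}\label{eq_main}
\mathrm{Reg}(T)\leq34DS\sqrt{AT\log\left(\frac T\delta\right)}+2d(SA)^3\left[\log_2\left(\frac{8T}{SA}\right)\right]^2.
\end{align}
When it is run with $\delta=1/T$,
\begin{align}\label{eq_mean}
\mathbb E[\mathrm{Reg}(T)]\leq68DS\sqrt{AT\log T}+2d(SA)^3\left[\log_2\left(\frac{8T}{SA}\right)\right]^2.
\end{align}
\end{theorem}

Under Assumption \ref{ass_2}(a), we in fact obtain
\begin{align}\label{eq_sharp}
\mathrm{Reg}(T)\leq30DS\sqrt{AT\log\left(\frac T\delta\right)}+4d(SA)^2\left[\log_2\left(\frac{8T}{SA}\right)\right]^2,
\end{align}
which implies \eqref{eq_main} because $SA\geq2$. The case $d=0$ recovers the regret bound of UCRL2.

\subsection{Proof Sketch of Theorem \ref{thm}}

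For a step $t$ of epoch $k$, let $n_t\triangleq N_k^+(z_t)$.

\textbf{Step 1:} With high probability, all the confidence bounds hold. The number $g_k=\max(\mathcal L_ku_k-u_k)$ then satisfies $\rho^*\leq g_k$ and $\spn(u_k)\leq g_kD$.

\textbf{Step 2:} Rescale $u_k$ to a function $w_k$ with values in $[0,D]$. The stopping test becomes
\begin{align*}
\rho^*-R_t\leq w_k(s_{t+1})-w_k(s_t)+\xi_t+\tilde{\mathcal O}\big(D\sqrt{S/n_t}\big)+2d(k-1)/n_t,
\end{align*}
where $\xi_t$ is a martingale difference.

\textbf{Step 3:} Sum over $t$. The $i$th smallest of the $n_t$ is at least $i/2SA$, which bounds both $\sum_t1/\sqrt{n_t}$ and $\sum_t1/n_t$. The latter sum also bounds the number of completed epochs.

Appendices \ref{app_evi}--\ref{app_conf} give the complete proof under Assumption \ref{ass_2}(a). They replace the original proof together with everything that it imports. Appendix \ref{app_b} adds case (b).

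\subsection{Limitation}\label{sec_lim}

Inequality \eqref{eq_tail} concerns the tails of sequences generated at one time, whereas the spillover adds tails from different times. Suppose that a pair with a self-loop emits the single component $1/(J+1)$ at a delay $J$ that is uniform on $\{1,2,3\}$, and that all other pairs emit nothing. Then (b) holds with $d=1$, yet three consecutive plays can leave a spillover of $\frac12+\frac13+\frac14>1$. This is why case (b) needs its own argument. We make no claim for sequences whose laws vary in time and which also violate (a). The original proof does not cover them either. Like that proof, ours requires $d$ to be known and does not handle full anonymity.

\section{Conclusion}

The regret bound of DUCRL2 follows from a confidence bound, a Bellman inequality, and a pigeonhole count, without any appeal to the analysis of UCRL2. It would be interesting to find an equally short argument when $d$ is unknown.

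\appendix

\section{Extended Value Iteration}\label{app_evi}

The first lemma serves only to show that the algorithm is well defined.

\begin{lemma}\label{lem_stop}
Extended value iteration stops in every epoch.
\end{lemma}

\begin{proof}
Put $\gamma_z=\min\{1,\beta_k(z)/2\}$ and $\gamma=\min_z\gamma_z>0$. The entrywise minimum of two probability vectors $q,q'$ has mass $1-\|q-q'\|_1/2$. So a probability vector $q$ lies in $\mathcal P_k(z)$ exactly when $q\geq\lambda$ for some vector $0\leq\lambda\leq\hat p_k(z)$ of mass $1-\gamma_z$. This includes unvisited pairs, for which $\gamma_z=1$. The remaining mass of $q$ is free, and hence
\begin{align*}
\max_{q\in\mathcal P_k(z)}q\cdot u=\gamma_z\max u+\max_\lambda\lambda\cdot u.
\end{align*}
Thus $\mathcal Ku\triangleq\mathcal L_ku-\gamma\max u$ is monotone in $u$, and $\mathcal K(u+c)=\mathcal Ku+(1-\gamma)c$ for constants $c$. Applying $\mathcal K$ to $v+\min(u-v)\leq u\leq v+\max(u-v)$ gives
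\begin{align*}
\spn(\mathcal L_ku-\mathcal L_kv)=\spn(\mathcal Ku-\mathcal Kv)\leq(1-\gamma)\spn(u-v).
\end{align*}
The span of the difference of successive iterates therefore tends to zero.
\end{proof}

\begin{lemma}\label{lem_bellman}
Let $u\in\mathbb R^{\mathcal S}$ and $g\in\mathbb R$ satisfy $r(s,a)+p(s,a)\cdot u\leq u(s)+g$ for all $(s,a)$. Then $\rho^*\leq g$ and $\spn(u)\leq gD$.
\end{lemma}

\begin{proof}
Under any policy, $Y_n=u(s_{n+1})-u(s_1)+\sum_{t\leq n}(r(z_t)-g)$ is a supermartingale with bounded increments and $Y_0=0$. By optional stopping, $\mathbb EY_\tau\leq0$ for every stopping time $\tau$ of finite mean. Take an optimal policy and $\tau=n$, divide by $n$, and let $n\to\infty$. This gives $g\geq\rho^*\geq0$. Next, start at a minimizer of $u$ and follow a policy that reaches a maximizer in $\tau$ steps with $\mathbb E\tau\leq D$. Since $r\geq0$, this gives $\spn(u)\leq g\,\mathbb E\tau\leq gD$.
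\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app_main}

Here and in Appendix \ref{app_conf}, Assumption \ref{ass_2}(a) is in force. We use the following inequality of \citet{h63} and \citet{az67}. If $X_1,X_2,\dots$ are martingale differences, and each lies in an interval of length $c$ determined by the past, then for $x>0$,
\begin{align}\label{eq_ha}
\Pr\Big\{\sum_{i\leq n}X_i>c\sqrt{nx/2}\Big\}\leq e^{-x}.
\end{align}

\begin{lemma}\label{lem_conf}
With probability at least $1-\delta/4$, we have $|\hat r_k(z)-r(z)|\leq b_k(z)$ and $p(z)\in\mathcal P_k(z)$ for all $k$ and $z$.
\end{lemma}

The proof is in Appendix \ref{app_conf}. Set $L=\log(T/\delta)$ and $U=DS\sqrt{ATL}$. As $\mathrm{Reg}(T)\leq T$, we need only consider horizons with $T>30U$. For these, $T>900S^2A\log2>1000SA$, so that
\begin{align}\label{eq_large}
T\geq2SA,\qquad L\geq4,\qquad\log(2SAT/\delta)\leq2L.
\end{align}
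Let $m$ be the epoch that contains $T$, and recall that $n_t=N_k^+(z_t)$ for $t$ in epoch $k$.

\subsection{Regret of a Single Step}

Define
\begin{align*}
g_k=\max(\mathcal L_ku_k-u_k),\qquad
w_k(s)=\min\left\{D,\ \frac{u_k(s)-\min u_k}{\max\{1,g_k\}}\right\}\in[0,D].
\end{align*}
Suppose that the event of Lemma \ref{lem_conf} holds. Then $r\leq\tilde r_k\leq r+2b_k$, and for all $(s,a)$,
\begin{align*}
r(s,a)+p(s,a)\cdot u_k\leq\mathcal L_ku_k(s)\leq u_k(s)+g_k.
\end{align*}
By Lemma \ref{lem_bellman}, $\rho^*\leq\min\{1,g_k\}$, and the truncation at $D$ in $w_k$ has no effect.

Let $t\leq T$ lie in epoch $k$, and let $q\in\mathcal P_k(z_t)$ maximize $q\cdot u_k$. The stopping test and the choice of $a_t$ give
\begin{align*}
g_k-1/\sqrt{t_k}\leq\mathcal L_ku_k(s_t)-u_k(s_t)\leq r(z_t)+2b_k(z_t)+q\cdot u_k-u_k(s_t).
\end{align*}
Divide by $\max\{1,g_k\}$. Since $1/\sqrt{t_k}$, $r$, and $b_k$ are non-negative,
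\begin{align*}
\rho^*\leq1/\sqrt{t_k}+r(z_t)+2b_k(z_t)+q\cdot w_k-w_k(s_t).
\end{align*}
Moreover, $(q-p(z_t))\cdot w_k\leq\frac D2\|q-p(z_t)\|_1\leq D\beta_k(z_t)$. Using $n_t\leq t_k\leq T$, $E_k\leq m-1$, and \eqref{eq_large}, we arrive at
\begin{align}\label{eq_step}
\rho^*-r(z_t)-p(z_t)\cdot w_k+w_k(s_t)\leq\frac{1+\sqrt{28L}+D\sqrt{28SL}}{\sqrt{n_t}}+\frac{2d(m-1)}{n_t}.
\end{align}

\subsection{Counting the Steps}

\begin{lemma}\label{lem_count}
Let $T\geq2SA$, $G=\sum_{t\leq T}1/\sqrt{n_t}$, and $H=\sum_{t\leq T}1/n_t$. Then
\begin{align*}
m-1\leq H\leq G\leq\sqrt{8SAT}\qquad\text{and}\qquad H\leq\sqrt2\,SA\log_2\left(\frac{8T}{SA}\right).
\end{align*}
\end{lemma}

\begin{proof}
In each completed epoch $k$, some pair $z$ is played $N_k^+(z)$ times, and these steps contribute $1$ to $H$. Thus $m-1\leq H$. Also $H\leq G$, because $n_t\geq1$.

If step $t$ is the $j$th visit to its pair, then $j\leq2n_t$ by the rule that ends the epochs. Hence, with $K=2SA$, at most $Kx$ steps have $n_t\leq x$. The $i$th smallest of $n_1,\dots,n_T$ is therefore at least $\max\{1,i/K\}$, and
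\begin{align*}
G\leq\sum_{i\leq T}\sqrt{K/i}\leq2\sqrt{KT},\qquad
H\leq\sum_{i\leq T}\min\{1,K/i\}\leq K\log(eT/K).
\end{align*}
The stated bound on $H$ follows from $e/2<8$ and $2\log2<\sqrt2$.
\end{proof}

\subsection{Obtaining the Total Regret}

For $t$ in epoch $k$, let
\begin{align*}
\xi_t=r(z_t)+p(z_t)\cdot w_k-R_t-w_k(s_{t+1}).
\end{align*}
Condition on $z_1,\dots,z_t$ and on the reward sequences generated before $t$. Then $w_k$ is determined, and $\xi_t$ has mean zero and lies in an interval of length $1+D\leq2D$. This is true whether or not the confidence bounds hold. By \eqref{eq_ha} with $x=4L$, we have $\sum_{t\leq T}\xi_t\leq D\sqrt{8TL}$ for all $T>1$, except with probability at most $\sum_{T\geq2}(\delta/T)^4<\delta/4$.

Suppose that this event and that of Lemma \ref{lem_conf} both hold. The left side of \eqref{eq_step} equals
\begin{align*}
\rho^*-R_t-\xi_t-[w_k(s_{t+1})-w_k(s_t)],
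\end{align*}
and the bracket telescopes to at most $D$ in each epoch. Summing \eqref{eq_step} and applying Lemma \ref{lem_count},
\begin{align*}
\mathrm{Reg}(T)&\leq D\sqrt{8TL}+Dm+\big(1+\sqrt{28L}+D\sqrt{28SL}\big)G+2d(m-1)H\\
&\leq\underbrace{D\sqrt{8TL}+D}_{\leq2U}+\underbrace{(1+D)\sqrt{8SAT}}_{\leq2U}+\underbrace{\sqrt{224SATL}}_{\leq11U}+\underbrace{DS\sqrt{224ATL}}_{\leq15U}+2dH^2.
\end{align*}
The four estimates use only $D\geq1$, $S\geq2$, and $L\geq4$. Together with the bound on $H$, this proves \eqref{eq_sharp}, and hence \eqref{eq_main}.

For $\delta=1/T$, we have $L=2\log T$, and the failure event adds at most $T\delta=1\leq DS\sqrt{AT\log T}$ to the expected regret. Since $34\sqrt2+1<68$, \eqref{eq_mean} follows from \eqref{eq_main}.\qed

\section{Proof of Lemma \ref{lem_conf}}\label{app_conf}

Fix $z=(s,a)$ and $n\geq1$. Over the first $n$ visits to $z$, let $\bar r_n$ be the average of $R_t$ and let $\bar p_n$ be the empirical law of $s_{t+1}$. Apply \eqref{eq_ha} along these visits to the centered versions of $R_t$, of $-R_t$, and of $1(s_{t+1}\in C)$ for each $C\subseteq\mathcal S$. Visits that never occur are given the increment zero. Recall that the $L_1$ distance between two laws is twice the largest difference of the masses that they give to a set. Hence the events that $n$ visits occur and
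\begin{align*}
|\bar r_n-r(z)|>\sqrt{\frac{7\log(2SAn/\delta)}{2n}},\qquad\text{respectively}\qquad
\|\bar p_n-p(z)\|_1>\sqrt{\frac{14S\log(2An/\delta)}{n}},
\end{align*}
have probabilities at most $2\big(\frac{\delta}{2SAn}\big)^7$ and $2^S\big(\frac{\delta}{2An}\big)^{7S}$. Each is at most $\delta/(64SAn^7)$, so the total over all $z$ and $n$ is below $\delta/4$.

Suppose that none of these events occurs, and take $n=N_k(z)<t_k$. If $n=0$, both estimates are zero and both radii exceed $1$, so the claim holds. Otherwise $\hat p_k(z)=\bar p_n$, and it remains to show that $|\hat r_k(z)-\bar r_n|\leq dE_k(z)/n$. By the definition of the spillover,
\begin{align*}
\boldsymbol x_t(s)=R_t\,1(s_t=s)+B_t(s)-B_{t+1}(s).
\end{align*}
Sum this over the $E_k(z)$ earlier epochs in which $z$ was played. The left side gives $n\hat r_k(z)$. Every visit to $s$ in those epochs uses action $a$, so the first term on the right gives $n\bar r_n$. The rest telescopes to a number in $[-d,d]$ in each epoch.\qed

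\section{Proof of Theorem \ref{thm} under Assumption \ref{ass_2}(b)}\label{app_b}

The spillover bound was used only to compare $\hat r_k$ with $\bar r_n$, so we redo that comparison. For $t$ in epoch $k$, let
\begin{align*}
Z_t=\sum_{\tau\geq t_{k+1}-t}r_{t,\tau}(z_t)\in[0,R_t]
\end{align*}
be the part of $R_t$ that arrives after its epoch. Each reward component is observed exactly once, so for $n=N_k(z)\geq1$,
\begin{align}\label{eq_sandwich}
\sum_{t<t_k:\,z_t=z}(R_t-Z_t)\ \leq\ n\hat r_k(z)\ \leq\ n\bar r_n+\sum_{t<t_k}Z_t.
\end{align}

Let $\mathcal G_t$ be generated by all the transition randomness, past and future, and by the reward sequences with time index below $t$. The algorithm consults rewards only between epochs. Thus $\mathcal G_t$ determines $z_t$ and the end of the epoch containing $t$, while $\boldsymbol r_t(\cdot)$ is independent of $\mathcal G_t$. It follows that
\begin{align*}
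\mu_t\triangleq\mathbb E[Z_t\mid\mathcal G_t]\leq\theta_{t_{k+1}-t},
\qquad\text{where}\qquad
\theta_j\triangleq\max_z\mathbb E\sum_{\tau\geq j}r_{1,\tau}(z).
\end{align*}
Taking expectations in \eqref{eq_tail} gives $\sum_j\theta_j\leq d$. Hence the $\mu_t$ sum to at most $d$ in each epoch.

\textbf{Lower estimate:} Given $\mathcal G_t$, the variable $R_t-Z_t\in[0,1]$ has mean $r(z_t)-\mu_t$. In Appendix \ref{app_conf}, replace $-R_t$ by $-(R_t-Z_t)$, centered given $\mathcal G_t$. The failure probability is unchanged, and the left inequality of \eqref{eq_sandwich} yields $\hat r_k\geq r-b_k$. If $A=1$, then also $\hat r_k(z)\leq\bar r_n$, because all reward observed at a state comes from one pair. In that case Lemma \ref{lem_conf} holds and Appendix \ref{app_main} applies as it stands. We may therefore assume $SA\geq4$.

\textbf{Upper estimate:} Since $e^y\leq1+2y$ on $[0,1]$, the process $\exp\sum_{i<t}(Z_i-2\mu_i)$ is a non-negative supermartingale that starts at $1$. By Ville's maximal inequality, it ever exceeds $4/\delta$ with probability at most $\delta/4$. Outside this event, for the horizons considered in Appendix \ref{app_main} and all $k\leq m$,
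\begin{align*}
\sum_{t<t_k}Z_t\leq2d(k-1)+\log(4/\delta)\leq2d(m-1)+L.
\end{align*}
The right inequality of \eqref{eq_sandwich} now gives, for $t\leq T$ in epoch $k$,
\begin{align*}
\tilde r_k(z_t)-r(z_t)\leq\sqrt{\frac{28L}{n_t}}+\frac{3d(m-1)+L}{n_t}.
\end{align*}
For an unvisited pair this is immediate from $\hat r_k=0$.

\textbf{Total regret:} Use this bound in place of $2b_k(z_t)$. Then \eqref{eq_step} holds with $3d$ instead of $2d$ and with an extra term $L/n_t$. The left side of \eqref{eq_step} never exceeds $2D$, so the extra term may be replaced by $\min\{2D,L/n_t\}\leq\sqrt{2DL/n_t}$. Its sum over $t\leq T$ is at most $\sqrt{2DL}\,G\leq4\sqrt{DSATL}\leq3U$. Consequently, with probability at least $1-3\delta/4$, for all $T>1$,
\begin{align*}
\mathrm{Reg}(T)\leq33U+6d(SA)^2\left[\log_2\left(\frac{8T}{SA}\right)\right]^2.
\end{align*}
As $SA\geq4$, this implies \eqref{eq_main}, and \eqref{eq_mean} follows as before.\qed

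\end{document}
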